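\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Tay}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\gap}{\mathrm{gap}_N}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Refined Mean-Field Equilibria with Risk Aversion and Bounded Rationality: Optimal Finite-Population Rates of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

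\begin{abstract}
The mean-field risk-averse quantal response equilibrium (MF-RQE) describes boundedly rational agents who hedge against an unknown initial population distribution.
Jeloka, Guan and Tsiotras showed that it is an $O(N^{-1/2})$-equilibrium of the $N$-agent game, and that fixed-point iteration and fictitious play find it at sufficiently high temperature.
We sharpen both guarantees for strongly convex regularizers.
For a model with $d$ states and H\"older smoothness $s\ge1$ in the population distribution, we construct, at every temperature, a decentralized policy with equilibrium gap $O(N^{-s}\min\{d,N\}^{(2-s)_+})$.
For $s\le2$ this policy is the MF-RQE, and the rate is sharp in both $N$ and $d$.
The MF-RQE cannot in general pass $N^{-2}$, even in polynomial models.
For $s>2$ we therefore introduce a refined equilibrium, which attains $N^{-s}$ with a constant independent of $d$.
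Above an explicit temperature, this accuracy is reached in $O(\log N)$ iterations, each with a cost that is independent of $N$ and polynomial in $d$ and the horizon.
No algorithm making $N^{o(1)}$ model queries improves the exponent $s$, and the temperature is within a constant factor of the worst-case threshold for uniqueness.
\end{abstract}

\section{Introduction}
Mean-field games (MFGs) replace a large population by its distribution, so that an equilibrium can be computed at a cost that does not grow with the number $N$ of agents~\citep{huang2006,lasry2007}.
The resulting policy is then used by finitely many agents, and its quality is measured by what one of them can gain by deviating.
For Lipschitz models, the standard bound on this gain is of order $N^{-1/2}$~\citep{yardim2024}.

\citet{jeloka2026a} brought the risk-averse quantal response equilibrium (RQE) of \citet{mazumdar2025} to this setting, with risk arising from the initial distribution.
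They call the resulting solution an MF-RQE.
Their Theorem~2 shows that it is an $\epsilon$-RQE of the finite game, and the proof gives $\epsilon=O(N^{-1/2})$.
Their Theorems~3 and~4 show that, for a strongly convex regularizer, fixed-point iteration (FPI) and fictitious play converge when the temperature $\alpha$ is large enough.
These results leave open how accurate a policy can be at a cost nearly independent of $N$, and how large $\alpha$ has to be.

This paper answers both questions under the same strong convexity hypothesis.
We prove:
1) that every MF-RQE has gap $O(d/N)$ in Lipschitz models and $O(N^{-2})$ in models with a Lipschitz derivative;
2) that a \emph{refined MF-RQE} exists at every temperature and has gap $O(N^{-s})$, uniformly in $d$, for every real smoothness $s>2$;
3) that above an explicit temperature, $O(\log N)$ iterations reach this gap and approximate the unique exact $N$-agent RQE;
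4) lower bounds matching the rates and the order of the temperature.
The guarantees also cover infinite sets of initial distributions, a case left open by \citet{jeloka2026a}.

\section{Related Work}
We review the three lines of work closest to our results.

\textbf{Finite-Population Guarantees in MFGs.}
In discrete time, asymptotic guarantees appear in \citet{saldi2018} and \citet{cui2021}.
\citet{yardim2024} prove the rate $N^{-1/2}$ and show that exponential dependence on the horizon can occur.
Linear--quadratic games admit $O(1/N)$-Nash policies~\citep{huang2021}, and \citet{liu2026} recently obtained this rate with entropy regularization and continuous types.
Those two results allow deviations that observe all states, whereas a deviation in an RQE uses the agent's own state.
They rest on the principle, which we also use, that a strongly convex cost makes the gain quadratic in the approximation error.
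We know of no earlier finite-state result that gives equilibrium gaps of arbitrary polynomial order at a cost logarithmic in $N$.

\textbf{Refined Mean-Field Approximations.}
\citet{gast2018} compute the $1/N$ correction for uncontrolled synchronous population models, and we borrow the word ``refined'' from that literature.
Higher-order expansions in integer powers of $1/N$ are given by \citet{gast2019} and, through calculus on the space of measures, by \citet{chassagneux2022}.
The idea of correcting the mean field by moments of its fluctuations comes from these works.
To match our lower bound, we need an error of exactly $N^{-s/2}$ at each real smoothness $s\ge2$, uniformly over policies and state spaces.
We obtain it by combining Lindeberg's replacement method and Stein's leave-one-out argument with a finite-difference interpolation of Landau--Kolmogorov type.

\textbf{Learning with Risk Aversion and Bounded Rationality.}
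High-temperature contraction is proved by \citet{cui2021} for entropy-regularized MFGs, and \citet{eich2025} study mean-field quantal response equilibria.
\citet{aydin2026} give spectral contraction conditions for risk-neutral games.
\citet{jeloka2026b} prove contraction and fictitious-play results for infinite populations that hedge against each other's flows, which is a different source of risk.
Our convergence proof follows the usual contraction scheme.
It adds uniformity in $N$ and the sharp joint dependence on the horizon and the risk parameter.

\section{Notation}
For a finite set $E$, $\mathcal P(E)$ is its probability simplex and $e_x$ is the point mass at $x$.
The norm $\norm{\cdot}$ of a vector or tensor is the $\ell^1$ norm, and $\dtv(p,p')=\frac12\norm{p-p'}$.
For $s>0$, put $\ell=\lceil s\rceil-1$.
For a function $\varphi$ on a convex set, $\norm{\varphi}_s$ is the least number that bounds $\varphi,D\varphi,\dots,D^\ell\varphi$ and the $(s-\ell)$-H\"older constant of $D^\ell\varphi$.
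Derivatives are taken along the set and are measured in the operator norm induced by $\ell^1$.
We write $\Tay_w\varphi$ for the Taylor polynomial of degree $\ell$ at $w$.

\section{Problem Formulation}
\subsection{Mean-Field Games}
We use the model of \citet{jeloka2026a}.
There are $N\ge2$ agents, finite state and action sets $\X$ and $\U$, and times $t=0,\dots,T-1$.
Let $d=|\X|$ and $\Delta=\mathcal P(\X)$.
The initial states are independent with law $\mu_0$.
When the empirical distribution (ED) of all states is $\mu$, an agent who plays $u$ in state $x$ earns $r_t(x,u,\mu)$ and moves according to $f_t(\cdot|x,u,\mu)$, independently of the others.

\begin{assumption}\label{a:lip}
For all arguments, $|r_t|\le R$, $|r_t(x,u,\mu)-r_t(x,u,\mu')|\le L_r\dtv(\mu,\mu')$, and $\norm{f_t(\cdot|x,u,\mu)-f_t(\cdot|x,u,\mu')}\le L_f\dtv(\mu,\mu')$.
\end{assumption}

\begin{assumption}\label{a:smooth}
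For a given real $s\ge1$ and all $t,x,u$, we have $\norm{r_t(x,u,\cdot)}_s\le L$ and $\norm{f_t(\cdot|x,u,\cdot)}_s\le L$, where $f_t$ is regarded as $\ell^1$-valued.
\end{assumption}

For $s=1$, Assumption~\ref{a:smooth} adds nothing to Assumption~\ref{a:lip}.
Models that are affine in $\mu$, such as the usual congestion and SIS models, satisfy it for every $s$.
Throughout, $C$ denotes a constant that depends only on $(s,L,T)$ and may change from line to line.

A policy $\pi\in\Pi$ specifies $\pi_t(\cdot|x)\in\mathcal P(\U)$ for all $t$ and $x$.
Let $d_\Pi(\pi,\pi')=\max_{t,x}\dtv(\pi_t(\cdot|x),\pi'_t(\cdot|x))$.
For profiles in $\Pi^N$ we also maximize over agents.
The mean-field flow of $\pi$ from $\mu_0$ is $\mu_{t+1}=F_t(\mu_t)$, where
\[
P_t(\cdot|y,w)=\sum_u\pi_t(u|y)f_t(\cdot|y,u,w),\qquad F_t(w)=\sum_y w(y)P_t(\cdot|y,w).
\]
Consider an agent who faces this flow, plays $u$ in state $x$ at time $t$, and follows $\pi'$ afterwards.
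We denote its expected reward from time $t$ onward by $Q^{\pi',\pi}_t(x,u;\mu_0)$.

\subsection{Risk Aversion and Bounded Rationality}
The initial distribution is drawn from a Borel probability measure $\Gamma$ on $\Delta$, whose support $\mathbb M$ may be infinite.
Fix a risk parameter $\tau>0$ and a temperature $\alpha>0$.
For bounded measurable $q:\mathbb M\to\mathbb R^{\U}$, the cost of a mixed action $p$ is
\begin{equation}\label{eq:cost}
c(p;q)=\rho(\langle p,q\rangle)+\alpha\nu(p),\qquad \rho(V)=\frac1\tau\log\int e^{-\tau V}\,d\Gamma .
\end{equation}

\begin{assumption}\label{a:convex}
The regularizer $\nu:\mathcal P(\U)\to(-\infty,\infty]$ is proper, lower semicontinuous and $m$-strongly convex with respect to $\norm{\cdot}$.
\end{assumption}

Both regularizers used by \citet{jeloka2026a}, the negative entropy and the log-barrier, have $m=1$.
For an array $Q=(Q_t(x,u;\mu_0))$, let $\B(Q)$ be the policy whose $(t,x)$ entry minimizes $c(\cdot\,;Q_t(x,\cdot))$.
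By backward induction, each $\pi$ has exactly one response $\pi'=\Phi(\pi)$ with $\pi'=\B(Q^{\pi',\pi})$.
The map $\Phi$ is the operator $\B^{\rm RQE}_{\rm opt}\circ\B^{\rm RQE}_{\rm prop}$ of that paper.

\begin{definition}[MF-RQE; \citealp{jeloka2026a}]
A policy $\pi$, together with its flows, is an MF-RQE if $\pi=\Phi(\pi)$, or equivalently if $\pi=\B(Q^{\pi,\pi})$.
\end{definition}

\subsection{The Finite-Population Game}
Run a profile $\bpi\in\Pi^N$ from $\mu_0$ until time $t$.
Then place agent $i$ in state $x$, let it play $u$, and otherwise continue with $\bpi$.
Let $Q^{N,\bpi}_{i,t}(x,u;\mu_0)$ be its expected reward from time $t$ onward.
The expectation includes the states of the other agents, which agent $i$ does not observe.
This quantity does not depend on $\pi_{i,t}$.

\begin{definition}[$\epsilon$-RQE; \citealp{jeloka2026a}]
The profile $\bpi$ is an $\epsilon$-RQE if
\[
\gap(\bpi):=\max_{i,t,x}\Big[c\big(\pi_{i,t}(\cdot|x);Q^{N,\bpi}_{i,t}(x,\cdot)\big)-\min_p c\big(p;Q^{N,\bpi}_{i,t}(x,\cdot)\big)\Big]\le\epsilon .
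\]
It is an exact RQE if its gap is zero.
\end{definition}

When all agents use $\pi$, we write $Q^{N,\pi}$ and $\gap(\pi)$.

\section{Refined MF-RQE}\label{sec:refined}
Exact evaluation of $Q^{N,\pi}$ by dynamic programming involves $\binom{N+d-2}{d-1}$ possible EDs of the other agents.
We replace functions of the ED by polynomials of degree $\ell$, centered on the mean-field flow.

Fix $\pi$ and $\mu_0$, and put $n=N-1$.
If a tagged agent is at $x$ and the others have ED $w$, the full ED is $w^x=(nw+e_x)/N$.
Let $k_j(p)$ be the $j$th cumulant tensor of $e_\xi$ for $\xi\sim p$.
The next ED $W'$ of the other agents has mean and cumulants
\begin{equation}\label{eq:cum}
F^x_t(w)=\sum_yw(y)P_t(\cdot|y,w^x),\qquad
K^x_{t,j}(w)=n^{1-j}\sum_yw(y)\,k_j\big(P_t(\cdot|y,w^x)\big)\quad(j\ge2).
\end{equation}
Its $j$th central moment $S^x_{t,j}(w)$ is the sum, over partitions of $\{1,\dots,j\}$ without singletons, of the corresponding tensor products of cumulants.
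In particular $S^x_{t,0}=1$ and $S^x_{t,1}=0$.
These formulas make sense for every $w\in\Delta$.
For $j\ge1$, the tensor $S^x_{t,j}(w)$ sums to zero along each index, so it can be paired with derivatives along $\Delta$.
Define
\begin{align}
A^x_t\varphi(w)&=\sum_{j=0}^{\ell}\frac1{j!}\big\langle D^j\varphi(F^x_t(w)),S^x_{t,j}(w)\big\rangle,\label{eq:A}\\
B^u_t\varphi(x,w)&=\sum_{x'}f_t(x'|x,u,w^x)\,\big(A^x_t\varphi(x',\cdot)\big)(w),\qquad
B_t\varphi(x,w)=\sum_u\pi_t(u|x)B^u_t\varphi(x,w).\nonumber
\end{align}
When $w$ is an ED of $n$ agents, these operators give exact conditional expectations of polynomials of degree at most $\ell$.

Suppose $s>2$. Starting from $v_T=0$, compute backward in time
\begin{equation}\label{eq:back}
\bar q_t(x,u,w)=r_t(x,u,w^x)+B^u_tv_{t+1}(x,w),\qquad q_t=\Tay_{\mu_t}\bar q_t,\qquad v_t(x,\cdot)=\sum_u\pi_t(u|x)q_t(x,u,\cdot),
\end{equation}
with Taylor polynomials taken in $w$.
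It remains to average over the unobserved ED.
For each $(t,x,u)$, set $\varphi_t(y,\cdot)=q_t(x,u,\cdot)$ for all $y$, and let
\begin{equation}\label{eq:avg}
\varphi_k=\Tay_{\mu_k}B_k\varphi_{k+1}\quad(0\le k<t),\qquad
\widehat Q^\pi_t(x,u;\mu_0)=\sum_y\mu_0(y)\,\E\varphi_0(y,W_0).
\end{equation}
Here $W_0$ is the ED of $n$ samples from $\mu_0$.
The last expectation is given by~\eqref{eq:A}, with mean $\mu_0$ and cumulants $n^{1-j}k_j(\mu_0)$.
For $1\le s\le2$ no correction is needed, and we set $\widehat Q^\pi=Q^{\pi,\pi}$.

The recursion uses the derivatives of $f_t$ and $r_t$ up to order $\ell$ at the points $\mu_t$ and $\mu_t^x$.
It manipulates tensors of order at most $\ell$ whose entries are polynomials truncated at degree $\ell$.
For fixed $s$ it therefore takes $T^2|\U|d^{O(s)}$ arithmetic operations per initial distribution, whatever the value of $N$.

\begin{definition}[Refined MF-RQE]
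A policy $\pi$ is a refined MF-RQE of order $s$ if $\pi=\B(\widehat Q^\pi)$.
\end{definition}

Such a policy still depends only on time and the agent's own state.
For $s\le2$ it is simply an MF-RQE.
All our rates are expressed through
\[
\delta_N=N^{-s/2}\min\{d,N\}^{(1-s/2)_+}.
\]

\begin{proposition}\label{p:value}
Under Assumption~\ref{a:smooth}, $\norm{\widehat Q^\pi-Q^{N,\pi}}_\infty\le C\delta_N$ for every $\pi\in\Pi$.
\end{proposition}

For $s\ge2$ this bound is useful even when $d\gg N$, although the ED may then be far from the mean field in total variation.
Our main theorem follows from it.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:lip}--\ref{a:convex} hold.
For all $\alpha,\tau>0$ and $N\ge2$, a refined MF-RQE of order $s$ exists, and every such policy satisfies
\[
\gap(\pi)\le C\min\Big\{\delta_N,\ \Big(\tau+\frac1{\alpha m}\Big)\delta_N^2\Big\}.
\]
In particular, for fixed $\alpha,\tau,m$, the gap is $O(d/N)$ if $s=1$, and it is $O(N^{-s})$ uniformly in $\X$, $\U$ and $\Gamma$ if $s\ge2$.
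\end{theorem}

\section{Learning Refined MF-RQE}
The convergence results use the constants
\[
\lambda=1+\frac{L_f}2,\qquad a_k=\sum_{j=0}^{k-1}\lambda^j,\qquad G=(2R+L_r)\sum_{k=1}^Ta_k,\qquad
\alpha_0=\frac{G\,(1+\tau TR)}{2m},
\]
where $R>0$.
For $\alpha>\alpha_0$ and an averaging weight $\beta\in[0,1)$, put $\kappa=\alpha_0/\alpha$ and $\gamma=\beta+(1-\beta)\kappa<1$.

\textbf{Fixed-Point Iteration and Fictitious Play.}
The two model-based algorithms of \citet{jeloka2026a} iterate $\pi\mapsto\beta\pi+(1-\beta)\Phi(\pi)$.
FPI is the case $\beta=0$, and fictitious play is the case $\beta>0$.

\begin{theorem}\label{t:fpi}
Let Assumptions~\ref{a:lip} and~\ref{a:convex} hold, and let $\alpha>\alpha_0$.
Then the MF-RQE is unique, and the $j$th iterate of either algorithm is within $\gamma^j$ of it in $d_\Pi$.
Moreover, for every $N\ge2$ there is a unique exact RQE in $\Pi^N$, and in it all agents use the same policy $\pi^{*,N}$.
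\end{theorem}

\textbf{Refined Iteration.}
To reach the accuracy of Theorem~\ref{t:main}, start from any $\pi^0$ and iterate
\begin{equation}\label{eq:iter}
\hat\pi^j=\B(\widehat Q^{\pi^j}),\qquad \pi^{j+1}=\beta\pi^j+(1-\beta)\hat\pi^j .
\end{equation}

\begin{theorem}\label{t:refined}
Let Assumptions~\ref{a:lip}--\ref{a:convex} hold, and let $\alpha>\alpha_0$.
With $E_j=G\gamma^j+C\delta_N/(1-\kappa)$, we have
\[
d_\Pi(\hat\pi^j,\pi^{*,N})\le E_j/G,\qquad \gap(\hat\pi^j)\le2\Big(\tau+\frac1{\alpha m}\Big)E_j^2 .
\]
Hence $O(\log N)$ iterations produce a policy that is an $O(\delta_N^2)$-RQE and lies within $O(\delta_N)$ of the exact RQE.
\end{theorem}

For finite $\mathbb M$, one iteration takes $|\mathbb M|T^2|\U|d^{O(s)}$ operations and $Td$ convex minimizations over $\mathcal P(\U)$.
As in the original algorithms, these minimizations are treated as exact.

\section{Worst-Case Games}
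We now show that the rates and the temperature are of the right order.
The games are specified in Appendices~\ref{app:lower} and~\ref{app:temp}.

\textbf{Fluctuation Games.}
In these games the reward vanishes at the mean field, so every incentive comes from sampling fluctuations.
A \emph{query} at $w\in\Delta$ returns $f$, $r$ and their derivatives up to order $\ell$ at $w$.

\begin{theorem}\label{t:lower}
Fix $s\ge1$ and $\alpha>0$.
Consider games with $T=1$, two actions, one initial distribution and entropy regularization that satisfy Assumption~\ref{a:smooth} with $L=1$.
There is $c=c(s,\alpha)>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $s\le2$, then for all $d,N\ge2$ there are two games with the same mean-field rewards such that every profile has gap at least $c\delta_N^2$ in one of them.
Their common MF-RQE has at least this gap in both.
For $s=2$ the rewards are quadratic polynomials.
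\item[(ii)] Let $1\le J\le\sqrt N/8$.
For every randomized algorithm that knows $N$ and makes at most $J$ queries, there is a two-state game on which its output has gap at least $cN^{-s}J^{-2s-2}$ with probability at least $3/8$.
\end{enumerate}
\end{theorem}

By (i), extra smoothness does not take the uncorrected MF-RQE past $N^{-2}$.
By (ii), the gap in Theorem~\ref{t:refined} is optimal, up to logarithmic factors, among all methods that use polylogarithmically many queries.

\textbf{Feedback Games.}
In these games the population's behavior determines which initial distribution is the more dangerous one.

\begin{theorem}\label{t:temp}
\begin{enumerate}
\item[(i)] Given $R,L_r>0$ and $L_f\ge0$, there is $c_0>0$ such that, for all $T\ge2$ and $\tau,m>0$, some game satisfying Assumptions~\ref{a:lip} and~\ref{a:convex} has at least two MF-RQE whenever $\alpha<c_0\alpha_0$.
It has four states, two actions, two initial distributions and a quadratic regularizer.
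\item[(ii)] There is a fixed entropy-regularized game with $T=2$, satisfying Assumption~\ref{a:lip}, in which FPI has a cycle of period two whenever $\alpha<\tau/4$.
\end{enumerate}
\end{theorem}

The worst-case uniqueness threshold over $m$-strongly convex regularizers is thus of order $(1+\tau T)T^2/m$ when $L_f=0$, and of order $(1+\tau T)\lambda^T/m$ for fixed $L_f>0$.

\begin{remark}
The gradient estimate in Lemma~7 of \citet{jeloka2026a} uses the same exponential weights for the two sets of flows being compared, so its constant does not involve $\tau$.
Theorem~\ref{t:temp}(ii) shows that the variation of these weights matters.
Their convergence statements hold for each fixed $\tau$, as Theorem~\ref{t:fpi} confirms.
\end{remark}

\section{Conclusions and Future Work}
The smoothness of the model determines the exponent of the best equilibrium gap attainable with $N^{o(1)}$ queries.
The MF-RQE attains this exponent up to $s=2$, and the refined MF-RQE attains it for all larger $s$.
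Several questions remain.
We have not optimized the dependence of $C$ on $s$ and $T$, and our rates concern deviations that use the agent's own state.
At low temperature we prove existence and accuracy, but not convergence of an algorithm.
Finally, a particular regularizer, such as the entropy, may admit a threshold with milder dependence on the horizon.

\appendix
\numberwithin{equation}{section}

\section{Algorithm Pseudocode}
\begin{algorithm}[H]
\caption{Refined iteration of order $s$}
\begin{algorithmic}
\State \textbf{Input:} the game, $N$, $s$, $\beta$, an initial policy $\pi$, an iteration count $j_{\max}$
\For{$j=0,\dots,j_{\max}$}
  \For{$\mu_0\in\mathbb M$}
    \State Propagate $\mu_{t+1}=F_t(\mu_t)$ under $\pi$
    \State Evaluate $\widehat Q^\pi(\cdot\,;\mu_0)$ by \eqref{eq:back}--\eqref{eq:avg} if $s>2$, and as $Q^{\pi,\pi}(\cdot\,;\mu_0)$ otherwise
  \EndFor
  \State $\hat\pi\gets\B(\widehat Q^\pi)$, then $\pi\gets\beta\pi+(1-\beta)\hat\pi$
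\EndFor
\State \textbf{Return:} $\hat\pi$
\end{algorithmic}
\end{algorithm}

\section{Proof of Proposition~\ref{p:value}}
In this appendix $h=n^{-1/2}$, and the constants in $O(\cdot)$ depend only on $(s,L,T)$.
We begin with some calculus on $\Delta$ in which no constant depends on $d$.

Taylor's theorem gives $|\varphi(w')-\Tay_w\varphi(w')|\le\norm{\varphi}_s\norm{w'-w}^s$.
Since $\Delta$ has diameter at most $2$, all derivatives of $\Tay_w\varphi$ are bounded on $\Delta$ by $C\norm{\varphi}_s$.
By the Leibniz and chain rules, bounds of the form $\norm{\cdot}_s\le C$ are preserved by composition and by multilinear maps of norm at most one.
We apply this to tensor products, to $\ell^\infty$--$\ell^1$ pairings, and to mixtures $\sum_yw(y)g_y$, where the family $(g_y)$ carries the maximum norm over $y$.

The cumulant $k_j(p)$ is a fixed linear combination of tensor products of the tensors $\sum_xp(x)e_x^{\otimes i}$, each of which is a linear map of $p$ with norm one.
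Hence $\norm{K^x_{t,j}}_s\le Cn^{1-j}$.
A partition of $j$ indices without singletons has $b\le j/2$ blocks and contributes a factor $n^{b-j}\le h^j$.
Therefore
\begin{equation}\label{eq:S}
\norm{F^x_t}_s,\ \norm{F_t}_s\le C,\qquad \sup_w\norm{F^x_t(w)-F_t(w)}\le C/N,\qquad \norm{S^x_{t,j}}_s\le Ch^j\quad(j\le\ell).
\end{equation}

We extend each $\varphi$ to the convex set $\{w\ge0:\norm{w}\ge1\}$ by $\varphi(w)=\varphi(w/\norm{w})$.
On this set $\norm{w}$ is linear and the derivatives of $w/\norm{w}$ are bounded independently of $d$, so the extension has norm at most $C\norm{\varphi}_s$.
For $\bx=(x_1,\dots,x_j)$, let $\partial_\bx$ be the corresponding partial derivative of the extension.
For $0<\varepsilon\le1$, define
\[
\nabla^\varepsilon_x=\frac1\varepsilon\sum_{i=1}^{\ell}\frac{(-1)^{i-1}}{i}(\Theta_x-I)^i,\qquad \Theta_x\varphi(w)=\varphi(w+\varepsilon e_x),\qquad \nabla^\varepsilon_\bx=\nabla^\varepsilon_{x_1}\cdots\nabla^\varepsilon_{x_j}.
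\]
For $j=0$ both $\partial_\bx$ and $\nabla^\varepsilon_\bx$ are the identity.

\begin{lemma}\label{l:diff}
Let $s>1$, $\norm{\varphi}_s\le1$ and $\bx\in\X^j$ with $j\le\ell$. The following hold on $\Delta$.
\begin{enumerate}
\item[(i)] $\varepsilon^j\nabla^\varepsilon_\bx\varphi(w)=\sum_ic_i\varphi(w+\varepsilon v_i)$, where $c_i$ and $v_i$ do not depend on $w$, $\sum_i|c_i|\le C$, $v_i\ge0$ and $\norm{v_i}\le\ell^2$.
\item[(ii)] $|\nabla^\varepsilon_\bx\varphi-\partial_\bx\varphi|\le C\varepsilon^{s-j}$.
\item[(iii)] If $k\le\ell<j+k$, every partial derivative of order $k$ of $\nabla^\varepsilon_\bx\varphi$ is bounded by $C\varepsilon^{s-j-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding the product gives (i).
On polynomials of degree at most $\ell$ we have $\Theta_x=e^{\varepsilon\partial_x}$ and $(\Theta_x-I)^{\ell+1}=0$, so the logarithmic series gives $\nabla^\varepsilon_x=\partial_x$ there.
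For (ii), subtract the Taylor polynomial of the extension at $w$, and apply (i) to the remainder, which is $O(\varepsilon^s)$ at the points $w+\varepsilon v_i$.
For (iii), derivatives commute with $\nabla^\varepsilon_\bx$.
At these points, a $k$th derivative of $\varphi$ is within $O(\varepsilon^{s-k})$ of a polynomial of degree $\ell-k<j$, and $\nabla^\varepsilon_\bx$ annihilates that polynomial.
\end{proof}

\begin{lemma}\label{l:one}
Let $Y_1,\dots,Y_n$ be independent $\Delta$-valued random vectors, let $W=\frac1n\sum_iY_i$ and $p=\E W$, and let $\norm{\varphi}_s\le1$.
\begin{enumerate}
\item[(i)] If $1\le s\le2$, then $|\E\varphi(W)-\varphi(p)|\le Ch^s\min\{d,n\}^{1-s/2}$.
\item[(ii)] If $s\ge2$, then $|\E(\varphi-\Tay_p\varphi)(W)|\le Ch^s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\zeta_i=(Y_i-\E Y_i)/n$, $Z=\sum_i\zeta_i$ and $\bar d=\min\{d,n\}$.
We have $\operatorname{Var}Z(x)\le p(x)/n$ and $\norm{Z}\le2$, so $\E\norm{Z}\le2\sqrt{\bar d/n}$.
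For a Lipschitz map $g:\Delta\to(\mathbb R^\X,\norm{\cdot}_\infty)$ and $\theta\in[0,1]$, independence and $\norm{\zeta_i}\le2/n$ give
\begin{equation}\label{eq:stein}
\big|\E\langle g(p+\theta Z),Z\rangle\big|
=\Big|\sum_i\E\big\langle g(p+\theta Z)-g(p+\theta(Z-\zeta_i)),\zeta_i\big\rangle\Big|
\le\frac{4\operatorname{Lip}(g)}n .
\end{equation}
For continuously differentiable $\psi$ we also have
\begin{equation}\label{eq:ftc}
\E\psi(W)-\psi(p)=\int_0^1\E\big\langle(\partial_x\psi(p+\theta Z))_x,Z\big\rangle\,d\theta .
\end{equation}

(i) The case $s=1$ follows from the bound on $\E\norm{Z}$.
For $1<s\le2$, take $g=(\nabla^\varepsilon_x\varphi)_x$.
By Lemma~\ref{l:diff}, $g$ is within $C\varepsilon^{s-1}$ of the gradient of $\varphi$, and $\operatorname{Lip}(g)\le C\varepsilon^{s-2}$.
By~\eqref{eq:stein} and~\eqref{eq:ftc}, the error is at most $C(\varepsilon^{s-1}\sqrt{\bar d/n}+\varepsilon^{s-2}/n)$.
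Now choose $\varepsilon=(\bar dn)^{-1/2}$.

(ii) We use induction on $\lceil s\rceil$.
For $s=2$ the Taylor polynomial is affine, and (i) applies.
Let $s>2$.
After subtracting the Taylor polynomial and rescaling, we may assume $\Tay_p\varphi=0$.
By the chain rule, all partial derivatives of the extension up to order $\ell$ then vanish at $p$.
Set $W^{(i)}=p+\zeta_1+\dots+\zeta_i$.
This is again an average of $n$ independent $\Delta$-valued vectors with mean $p$, obtained by replacing $Y_{i+1},\dots,Y_n$ with their means.
We claim that
\begin{equation}\label{eq:claim}
|\E\,\partial_\bx\varphi(W^{(i)})|\le Ch^{s-j}\qquad(\bx\in\X^j,\ 2\le j\le\ell).
\end{equation}
If $s-j\ge2$, this is the induction hypothesis for $\partial_\bx\varphi$, which has smoothness $s-j$ and vanishing Taylor polynomial at $p$.
If $s-j<2$, let $\psi=\nabla^h_\bx\varphi$.
Here $2\le\ell<j+2$, so Lemma~\ref{l:diff} shows that $|\psi-\partial_\bx\varphi|\le Ch^{s-j}$ and that the second derivatives of $\psi$ are $O(h^{s-j-2})$.
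Equations~\eqref{eq:stein} and~\eqref{eq:ftc} give $|\E\psi(W^{(i)})-\psi(p)|\le Ch^{s-j-2}/n=Ch^{s-j}$.
Since $\partial_\bx\varphi(p)=0$, the claim follows.

Now expand $\varphi(W^{(i)})$ at $W^{(i-1)}$.
The increment $\zeta_i$ is centered and independent of $W^{(i-1)}$, so
\[
\E\varphi(W^{(i)})-\E\varphi(W^{(i-1)})=\sum_{j=2}^\ell\frac1{j!}\sum_{\bx\in\X^j}\E\big[\partial_\bx\varphi(W^{(i-1)})\big]\,\E\big[\zeta_i^{\otimes j}(\bx)\big]+O(n^{-s}).
\]
Sum over $i$, using~\eqref{eq:claim} and $\norm{\E\zeta_i^{\otimes j}}\le(2/n)^j$.
This gives $|\E\varphi(W)|\le C\sum_{j=2}^\ell h^{s+j-2}+Ch^{2s-2}\le Ch^s$.
\end{proof}

We next carry this estimate through time.
Let $(X_k,W_k)$ be the state of the tagged agent and the ED of the others, who follow $\pi$.
We allow $X_0$ to have any law independent of $W_0$.
Given $(X_k,W_k)=(x,w)$, we allow the tagged agent to move, independently of the others, with any kernel $g_k(\cdot|x,w)$ such that $\norm{g_k(\cdot|x,\cdot)}_s\le C$.
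This covers following $\pi$, playing a prescribed action, and being placed in a prescribed state.

\begin{lemma}\label{l:flat}
Let $s>2$. Suppose that $\norm{\varphi(x,\cdot)}_s\le1$ and $|\varphi(x,w)|\le(\norm{w-\mu_k}+h)^s$ for all $x$ and $w$.
Then $|\E\varphi(X_k,W_k)|\le Ch^s$.
\end{lemma}
\begin{proof}
For $\bx\in\X^j$ with $j\le\ell$, put $\psi_{x',\bx}=h^j\nabla^h_\bx\varphi(x',\cdot)$.
For $w\in\Delta$ and $v\ge0$, the normalization of $w+hv$ is within $2h\norm{v}$ of $w$.
Lemma~\ref{l:diff}(i) therefore gives
\begin{equation}\label{eq:psi}
\norm{\psi_{x',\bx}}_s\le C,\qquad |\psi_{x',\bx}(w)|\le C(\norm{w-\mu_k}+h)^s .
\end{equation}

We use induction on $k$.
Let $k\ge1$, and condition on $(X_{k-1},W_{k-1})=(x,w)$.
By Lemma~\ref{l:one}(ii), the conditional expectation of $\varphi(x',W_k)$ is $(A^x_{k-1}\varphi(x',\cdot))(w)+O(h^s)$.
By Lemma~\ref{l:diff}(ii) and~\eqref{eq:S}, replacing $\partial_\bx$ with $\nabla^h_\bx$ in~\eqref{eq:A} costs $O(h^{s-j}h^j)$.
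Thus $\E\varphi(X_k,W_k)=\E\tilde\varphi(X_{k-1},W_{k-1})+O(h^s)$, where
\[
\tilde\varphi(x,w)=\sum_{x'}g_{k-1}(x'|x,w)\sum_{j=0}^\ell\frac1{j!}\sum_{\bx\in\X^j}\psi_{x',\bx}\big(F^x_{k-1}(w)\big)\,h^{-j}S^x_{k-1,j}(w)(\bx).
\]
The sums over $x'$ and $\bx$ are $\ell^\infty$--$\ell^1$ pairings, so~\eqref{eq:S} and~\eqref{eq:psi} give $\norm{\tilde\varphi(x,\cdot)}_s\le C$.
Also $\norm{F^x_{k-1}(w)-\mu_k}\le C(\norm{w-\mu_{k-1}}+1/N)$, so $|\tilde\varphi(x,w)|\le C(\norm{w-\mu_{k-1}}+h)^s$.
The induction hypothesis now applies to $\tilde\varphi/C$.

For $k=0$, apply the same expansion to $W_0$, whose mean is $\mu_0$ and whose $j$th central moment has norm $O(h^j)$.
Every term is $O(h^s)$ by~\eqref{eq:psi} at $w=\mu_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:value}]
Fix $(t,x,u,\mu_0)$.
Consider the process that defines $Q^{N,\pi}_t(x,u;\mu_0)$, and write $\Xi_k=(X_k,U_k,W_k)$, where $U_k$ is the tagged agent's action.
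Let $R_k=r_k(X_k,U_k,W_k^{X_k})$, and interpret $q_T$ as zero.

\emph{Case $s>2$.}
Derivatives of all orders of a Taylor polynomial are bounded.
So~\eqref{eq:S} and backward induction show that $\bar q_k$, $q_k$, $B_k\varphi_{k+1}$ and $\varphi_k$ all have $\norm{\cdot}_s\le C$.
Since $B^u_k$ is exact on polynomials, $\E\bar q_k(\Xi_k)=\E R_k+\E q_{k+1}(\Xi_{k+1})$ for $k\ge t$.
Summing over $k$ gives
\[
Q^{N,\pi}_t(x,u;\mu_0)-\E q_t(x,u,W_t)=\sum_{k=t}^{T-1}\E\big[(I-\Tay_{\mu_k})\bar q_k(\Xi_k)\big].
\]
The law of $W_t$ is unaffected by the placement at time $t$.
In the process without placement, \eqref{eq:avg} telescopes to
\[
\E q_t(x,u,W_t)-\widehat Q^\pi_t(x,u;\mu_0)=\sum_{k=0}^{t-1}\E\big[(I-\Tay_{\mu_k})B_k\varphi_{k+1}(X_k,W_k)\big].
\]
Average over $U_k$, whose conditional law does not depend on $W_k$.
Each summand is then the expectation of a Taylor remainder at $\mu_k$ with $\norm{\cdot}_s\le C$.
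By Lemma~\ref{l:flat}, each is $O(h^s)=O(\delta_N)$.

\emph{Case $s\le2$.}
In this case define instead
\[
q_k(y,u',w)=r_k(y,u',w)+\sum_{y'}f_k(y'|y,u',w)\,v_{k+1}(y',F_k(w)),\qquad v_k(y,\cdot)=\sum_{u'}\pi_k(u'|y)q_k(y,u',\cdot),
\]
with $v_T=0$.
These functions have $\norm{\cdot}_s\le C$, and $q_t(x,u,\mu_t)=Q^{\pi,\pi}_t(x,u;\mu_0)$.
Since $\delta_N\ge1/N$, Lemma~\ref{l:one}(i) and~\eqref{eq:S} give
\begin{equation}\label{eq:step}
\E[\varphi(W_{k+1})\mid\Xi_k]=\varphi(F_k(W_k))+O(\delta_N\norm{\varphi}_s).
\end{equation}
Together with $\norm{w^y-w}\le2/N$, this gives $\E q_k(\Xi_k)=\E R_k+\E q_{k+1}(\Xi_{k+1})+O(\delta_N)$ for $k\ge t$.
Hence $Q^{N,\pi}_t(x,u;\mu_0)=\E q_t(x,u,W_t)+O(\delta_N)$.
Finally, apply~\eqref{eq:step} to $q_t(x,u,\cdot)\circ F_{t-1}\circ\dots\circ F_{k+1}$ for $k=t-1,\dots,0$, and apply Lemma~\ref{l:one}(i) to $W_0$.
This yields $\E q_t(x,u,W_t)=q_t(x,u,\mu_t)+O(\delta_N)$.
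\end{proof}

\section{Proof of Theorem~\ref{t:main}}
\begin{lemma}\label{l:stage}
Let $p$ and $p'$ minimize $c(\cdot\,;q)$ and $c(\cdot\,;q')$, and let $\norm{q'-q}_\infty\le\delta$. Then
\begin{enumerate}
\item[(i)] $c(p;q')-c(p';q')\le\min\{2\delta,\ \frac12(\tau+\frac1{\alpha m})\delta^2\}$;
\item[(ii)] $\dtv(p,p')\le(1+\tau\norm{q}_\infty)\,\delta/(2\alpha m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $e=q'-q$.

(i) The risk terms of the two costs differ by at most $\delta$, which gives the bound $2\delta$.
Let $\tilde\E$ be expectation under the probability measure proportional to $\exp(-\tau\langle p,q\rangle)\,d\Gamma$.
The gradient of $\rho(\langle\cdot,q\rangle)$ at $p$ is $-\tilde\E q$.
By first-order optimality, $p$ also minimizes the $\alpha m$-strongly convex function $-\langle\cdot,\tilde\E q\rangle+\alpha\nu$. Hence
\[
\alpha\nu(p)-\alpha\nu(p')\le-\tilde\E\langle p'-p,q\rangle-\tfrac{\alpha m}2\norm{p'-p}^2 .
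\]
For bounded $V$ we have $\rho(\langle p,q\rangle+V)-\rho(\langle p,q\rangle)=\tau^{-1}\log\tilde\E\exp(-\tau V)$.
Hoeffding's lemma and Jensen's inequality give, respectively,
\begin{align*}
\rho(\langle p,q'\rangle)&\le\rho(\langle p,q\rangle)-\tilde\E\langle p,e\rangle+\tau\delta^2/2,\\
\rho(\langle p',q'\rangle)&\ge\rho(\langle p,q\rangle)-\tilde\E\langle p'-p,q\rangle-\tilde\E\langle p',e\rangle .
\end{align*}
Combining the three inequalities, we obtain
\[
c(p;q')-c(p';q')\le\frac{\tau\delta^2}2+\delta\norm{p'-p}-\frac{\alpha m}2\norm{p'-p}^2\le\frac{\tau\delta^2}2+\frac{\delta^2}{2\alpha m}.
\]

(ii) Let $H(a)=\rho(\langle a,q\rangle)-\rho(\langle a,q'\rangle)$ for $a\in\mathcal P(\U)$.
Adding the strong convexity inequalities at the two minimizers gives $\alpha m\norm{p'-p}^2\le H(p')-H(p)$.
Let $\E_\theta$ be expectation under the measure proportional to $\exp(-\tau\langle a,q+\theta e\rangle)\,d\Gamma$.
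The gradient of $H$ at $a$ is $\E_1e+(\E_1q-\E_0q)$.
For each action $u$,
\[
\Big|\frac{d}{d\theta}\E_\theta q(u)\Big|=\tau\big|\operatorname{Cov}_\theta(q(u),\langle a,e\rangle)\big|\le\tau\norm{q}_\infty\delta .
\]
So $H$ is Lipschitz with constant $(1+\tau\norm{q}_\infty)\delta$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The flow is continuous in $(\pi,\mu_0)$.
Each entry of $\widehat Q^\pi$ is a polynomial in $\pi$, the flow, and the derivatives of $f_t,r_t$ up to order $\ell$ at $\mu_t$ and $\mu_t^x$.
It is therefore uniformly continuous on the compact set $\Pi\times\Delta$.
By Lemma~\ref{l:stage}(ii), $\pi\mapsto\B(\widehat Q^\pi)$ is continuous, and Brouwer's theorem provides a fixed point.
At any fixed point, apply Lemma~\ref{l:stage}(i) with $q=\widehat Q^\pi_t(x,\cdot)$ and $q'=Q^{N,\pi}_t(x,\cdot)$.
Proposition~\ref{p:value} allows $\delta=C\delta_N$.
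\end{proof}

\section{Proof of Theorem~\ref{t:fpi}}
\begin{lemma}\label{l:couple}
Under Assumption~\ref{a:lip}, for all $N$ and $i$,
\[
\norm{Q^{N,\bpi}_i-Q^{N,\boldsymbol\sigma}_i}_\infty\le G\,d_\Pi(\bpi,\boldsymbol\sigma),\qquad
\norm{Q^{\pi',\pi}-Q^{\sigma',\sigma}}_\infty\le G\max\{d_\Pi(\pi',\sigma'),d_\Pi(\pi,\sigma)\}.
\]
\end{lemma}
\begin{proof}
In each inequality, let $\eta$ be the factor that multiplies $G$.
Start the two finite systems from the same states and couple their steps independently across agents.
If an agent's two states agree, couple its actions maximally.
If the actions also agree, couple its transitions maximally.
Let $\varepsilon_k$ be the largest probability, over agents, that the two states differ at time $k$.
The total variation distance between the EDs is at most the fraction of agents whose states differ.
Hence
\[
\varepsilon_{k+1}\le\varepsilon_k+\eta+\tfrac{L_f}2\varepsilon_k=\lambda\varepsilon_k+\eta,\qquad\text{so}\qquad \varepsilon_k\le\eta a_k .
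\]
Prescribing the same state and action for agent $i$ in both systems preserves these inequalities.
Its expected rewards at time $k$ differ by at most $2R(\varepsilon_k+\eta)+L_r\varepsilon_k\le(2R+L_r)\eta a_{k+1}$.
Summing over $k<T$ proves the first inequality.

For the second, couple in the same way two representative agents who follow $\pi$ and $\sigma$.
Their laws are the two flows, so the same recursion bounds the distance between the flows by $\eta a_k$.
Then couple two tagged agents who follow $\pi'$ and $\sigma'$.
Their mismatch probability grows in step $k$ by at most $\eta+\frac{L_f}2\eta a_k$, so it is also at most $\eta a_k$ at time $k$.
The reward estimate is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fpi}]
If $\norm{Q}_\infty\le TR$, Lemma~\ref{l:stage}(ii) gives, for every bounded $Q'$,
\begin{equation}\label{eq:B}
d_\Pi(\B(Q),\B(Q'))\le(\kappa/G)\norm{Q-Q'}_\infty .
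\end{equation}
Let $\zeta=d_\Pi(\Phi(\pi),\Phi(\sigma))$.
Lemma~\ref{l:couple} gives $\zeta\le\kappa\max\{\zeta,d_\Pi(\pi,\sigma)\}$, and since $\kappa<1$ this forces $\zeta\le\kappa d_\Pi(\pi,\sigma)$.
Thus $\beta I+(1-\beta)\Phi$ is a $\gamma$-contraction of $\Pi$, which has diameter at most one.
Its fixed points are the MF-RQE, so Banach's theorem proves the first assertion.

The exact RQE are the fixed points of $\bpi\mapsto(\B(Q^{N,\bpi}_i))_{i\le N}$.
By~\eqref{eq:B} and Lemma~\ref{l:couple}, this map is a $\kappa$-contraction of $\Pi^N$.
It preserves the closed set of identical profiles, so its unique fixed point lies in that set.
\end{proof}

\section{Proof of Theorem~\ref{t:refined}}
\begin{proof}
Let $\delta=C\delta_N$ be the bound of Proposition~\ref{p:value}.
By~\eqref{eq:B} with $Q=Q^{N,\pi^{*,N}}$, and by Lemma~\ref{l:couple},
\[
d_\Pi(\hat\pi^j,\pi^{*,N})\le\kappa\,d_\Pi(\pi^j,\pi^{*,N})+\kappa\delta/G .
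\]
Hence $d_\Pi(\pi^{j+1},\pi^{*,N})\le\gamma\,d_\Pi(\pi^j,\pi^{*,N})+(1-\beta)\kappa\delta/G$.
Since $1-\gamma=(1-\beta)(1-\kappa)$, both $\pi^j$ and $\hat\pi^j$ are within
\[
b_j=\gamma^j+\frac{\kappa\delta}{G(1-\kappa)}\le\frac{E_j}G
\]
of $\pi^{*,N}$.
Consequently $\norm{Q^{N,\hat\pi^j}-\widehat Q^{\pi^j}}_\infty\le2Gb_j+\delta\le2E_j$.
Lemma~\ref{l:stage}(i) now bounds the gap of $\hat\pi^j=\B(\widehat Q^{\pi^j})$.
Finally, $\gamma^j\le\delta_N$ once $j\ge s\log N/(2\log(1/\gamma))$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}
\begin{proof}
Let $\U=\{-1,1\}$, take constant transitions, and normalize $\nu$ to vanish at the uniform distribution.
For $\varphi\ge0$, consider the two games $r_0^\pm(x,u,w)=\pm u\varphi(w)$.
Fix a state $x$ and put $\theta=\E\varphi(W_0^x)$.
A mixed action $p$ with mean $z$ costs $\mp\theta z+\alpha\nu(p)$, and the minimum cost is $-\alpha\log\cosh(\theta/\alpha)$.
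Since $\nu\ge0$, the average of the two excess costs is at least
\begin{equation}\label{eq:two}
\alpha\log\cosh(\theta/\alpha)\ge c\,\theta^2\qquad(0\le\theta\le1).
\end{equation}
For uniform $p$, both excess costs equal the left side.
Here and below, $c>0$ depends only on $s$ and $\alpha$.

(i) Let $\mu_0$ be uniform on a set $\X_0$ of $\bar d=\min\{d,N\}$ states, and put
\[
\varphi(w)=c\sum_{y\in\X_0}|w(y)-1/\bar d|^s .
\]
For small $c$ we have $\norm{\varphi}_s\le1$ for every $d$, because each partial derivative involves only one coordinate.
Since $\varphi(\mu_0)=0$, the MF-RQE of both games is the uniform policy.
For $y\in\X_0$, the count $NW_0^x(y)$ is a constant plus a binomial variable $Y$ with parameters $(N-1,1/\bar d)$.
Its variance satisfies $v\ge N/(4\bar d)\ge1/4$, and its fourth central moment is at most $v+3v^2\le7v^2$.
H\"older's inequality gives $\E|Y-\E Y|\ge\sqrt{v/7}$.
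Also $\E|Y-a|\ge\frac12\E|Y-\E Y|$ for every real $a$.
Thus $\E|W_0^x(y)-1/\bar d|\ge c(N\bar d)^{-1/2}$, and Jensen's inequality gives $\theta\ge c\,\bar d(N\bar d)^{-s/2}=c\,\delta_N$.
Now apply~\eqref{eq:two}.

(ii) We use the hidden-bump argument from numerical integration, which goes back to Bakhvalov.
Let $\X=\{0,1\}$, let $\mu_0$ be uniform, and take $x=0$.
Divide the interval of length $N^{-1/2}$ centered at $1/2$ into $4J$ intervals of length $2a$, with centers $w_1,\dots,w_{4J}$.
Here $a=1/(8J\sqrt N)\ge1/N$.
Fix a smooth $\psi\ge0$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$.
The functions $\varphi_i(w)=c\,a^s\psi((w(1)-w_i)/a)$ have disjoint supports, and $\norm{\varphi_i}_s\le1$ for small $c$.

By Stirling's formula, $W_0^0(1)$ takes each multiple of $1/N$ in the large interval with probability at least $c/\sqrt N$.
The middle half of each small interval contains at least $Na/2$ such points.
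Therefore
\[
\E\varphi_i(W_0^0)\ge c\,a^{s+1}\sqrt N\ge c\,N^{-s/2}J^{-s-1}.
\]
Choose $i$ and the sign uniformly at random.
Fix the algorithm's random seed and run it on the game with zero rewards.
With probability at least $3/4$ over $i$, none of its queries meets the support of $\varphi_i$.
It then returns the same profile for both signs.
By~\eqref{eq:two}, this profile has gap at least $cN^{-s}J^{-2s-2}$ for one of them.
The overall probability of such a gap is at least $3/8$, so some fixed choice of $i$ and sign achieves this probability.
\end{proof}

\section{Proof of Theorem~\ref{t:temp}}\label{app:temp}
In both games a state consists of a permanent type in $\{-1,1\}$ and a binary label.
Let $\theta(\mu)$ be the mean type and $y(\mu)$ the mean label.
There are two equally likely initial distributions.
All agents have type $1$ in the first and type $-1$ in the second, and they have the same fixed label in both.

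\begin{proof}[Proof of (i)]
Labels and actions lie in $\{0,1\}$.
The initial label is $0$, and label $1$ is absorbing.
From label $0$, action $1$ leads to label $1$.
Action $0$ does so with probability $\iota(y)=\min\{L_fy/2,\,1/(4T)\}$.
An agent with label $b$ earns
\[
c\,\big[\,b\,y(\mu)+\theta(\mu)(b-2y(\mu))\,\big],\qquad c=\min\{R/3,L_r/7\}.
\]
Take $\nu(p)=2m\,p(1)^2$.
Assumptions~\ref{a:lip} and~\ref{a:convex} then hold with the given constants.

Consider policies that ignore the type, play $0$ at label $1$, and play $1$ with probability $z_t$ at label $0$.
The continuous map $\pi\mapsto\B(Q^{\pi,\pi})$ preserves this family.
Under both initial distributions, $y_0=0$ and
\[
1-y_{k+1}=(1-y_k)(1-z_k)(1-\iota(y_k)).
\]
So $y_k$ is nondecreasing in $k$ and in each $z_t$.

Suppose an agent with label $0$ at time $t$ plays $1$ with probability $z'$ and follows $z$ afterwards.
Its probability of having label $1$ is $b_t=0$ at time $t$, and for $k>t$ it is
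\[
b_k=1-(1-z')\sigma_k,\qquad \sigma_k=(1-\iota(y_t))\prod_{t<j<k}(1-z_j)(1-\iota(y_j)).
\]
Put $H=\sum_{k=t}^{T-1}(b_k-2y_k)$.
The agent's cost is $-c\sum_{k>t}b_ky_k+\tau^{-1}\log\cosh(\tau cH)+2\alpha mz'^2$, with derivative
\begin{equation}\label{eq:der}
-c\sum_{k=t+1}^{T-1}\sigma_ky_k+c\tanh(\tau cH)\sum_{k=t+1}^{T-1}\sigma_k+4\alpha mz' .
\end{equation}
This vanishes at $z'=0$ when $z\equiv0$, so $z\equiv0$ is an MF-RQE.

Let $t_0=\lfloor T/2\rfloor$ and $A=\sum_{k=1}^{T-1}a_k$, and assume
\begin{equation}\label{eq:small}
\alpha m<cA(2+c\tau T)/80 .
\end{equation}
We show that, for small $\varepsilon>0$, the set $\mathcal K=\{z\in[0,1]^T:z_t\ge\varepsilon\text{ for }t<t_0\}$ is mapped into itself.
At the least element of $\mathcal K$, and for $k\ge t_0$, we have $y_k=\varepsilon\sum_{t<t_0}\lambda^{k-1-t}+O(\varepsilon^2)$.
This sum consists of the $t_0\ge k/2$ largest terms of $a_k$, so it is at least $a_k/2$.
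Similarly $\sum_{k=t_0}^{T-1}a_k\ge A/2$.
By monotonicity, for small $\varepsilon$,
\[
Y:=\sum_{k=t_0}^{T-1}y_k\ge\varepsilon A/5\qquad\text{throughout }\mathcal K .
\]
Fix $z\in\mathcal K$ and $t<t_0$, and evaluate~\eqref{eq:der} at $z'=\varepsilon$.
Since $z'\le z_t$, we have $b_k\le y_k$, and hence $H\le-Y$.
There are two cases.

If $z_k\le1/(4T)$ for all $k\le T-2$, then every $\sigma_k\ge1/2$.
As $T-1-t\ge T/2$, the derivative is at most
\[
-\frac{c\varepsilon A}{10}-\frac{cT}4\tanh\frac{\tau c\varepsilon A}5+4\alpha m\varepsilon ,
\]
which is negative for small $\varepsilon$ by~\eqref{eq:small}.
Otherwise $Y\ge y_{T-1}\ge1/(4T)$, while $\sigma_{t+1}\ge1/2$.
The derivative is then at most $-\frac c2\tanh(\tau c/(4T))+4\alpha m\varepsilon$, which is again negative for small $\varepsilon$.

By convexity, the response at time $t$ exceeds $\varepsilon$ in both cases.
Brouwer's theorem gives a second MF-RQE in $\mathcal K$.
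Finally, $\sum_{k=1}^Ta_k\le(\lambda+2)A$, so~\eqref{eq:small} holds for all $\alpha<c_0\alpha_0$, with $c_0$ depending only on $R,L_r,L_f$.
\end{proof}

\begin{proof}[Proof of (ii)]
Labels and actions lie in $\{-1,1\}$, and the next label is the action played.
Let $r_0=\theta(\mu)u/2$ and $r_1=\theta(\mu)y(\mu)$.
The response at time $1$ is uniform.
If the population's mean action at time $0$ is $y$, then an agent with mean action $z$ has value $\pm(z/2+y)$ under the two initial distributions.
In every state, its response $z=g(y)\in(-1,1)$ solves
\[
\tfrac12\tanh\big(\tau(z/2+y)\big)+\alpha\operatorname{artanh}z=0 .
\]
The function $g$ is smooth and odd, and $g'(0)=-(\tau/2)/(\alpha+\tau/4)$.
For $\alpha<\tau/4$ this slope is less than $-1$.
Since $-g(1)<1$, there is $y^*\in(0,1)$ with $g(y^*)=-y^*$.
Then $g(-y^*)=y^*$, which is a cycle of period two.
\end{proof}

\end{document}
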